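# How many variables can the adaptive DPD-LASSO select in ultra-high dimensional linear regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DPD-LASSO and its adaptive versions estimate the coefficients and the error scale of a linear model jointly, by penalizing a density power divergence (DPD) loss with tuning parameter $\gamma$. With more covariates than observations the objective is unbounded below, so these estimators exist only as local minimizers. We ask which models a local minimizer can select. For well-conditioned Gaussian designs, we prove that it contains $O(n/\log(ep/n))$ variables, simultaneously for all regularization parameters and all response vectors, however contaminated. The LASSO can select $n$ variables. For independent covariates and normal errors, we find the exact asymptotic region of attainable numbers of true and false positives. In particular, recovering $s$ important variables has the sharp threshold $n=2(2+\gamma)v_\gamma\,s\log p$, where $1/v_\gamma$ is the classical efficiency of the minimum DPD estimator. This is more than twice the LASSO threshold, however small $\gamma$ is. A monotone transformation of the loss removes the factor $2+\gamma$ and reaches the best threshold available to any solution of the same estimating equations.

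**Keywords:** High-dimensional linear regression; density power divergence; adaptive LASSO; local minimizers; unknown scale; sharp threshold.

**AMS Code:** MSC primary 62J07; secondary 62F35.

## 1 Introduction

Suppose that $n$ observations follow the linear regression model (LRM)
$$y=X\beta_0+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma_0^2I_n),\tag{1}$$
where the design matrix $X$ has columns $X_1,\dots,X_p$, $p\ge n$, and both $\beta_0$ and $\sigma_0$ are unknown. Write $S_0$ for the support of $\beta_0$ and $s=|S_0|$. An estimate $\widehat\beta$ has $\mathrm{TP}=|\mathrm{supp}\,\widehat\beta\cap S_0|$ true positives and $\mathrm{FP}=|\mathrm{supp}\,\widehat\beta\setminus S_0|$ false positives.

Much is known about the models selected by the LASSO of Tibshirani [15]. Their size grows to $n$ as the regularization parameter $\lambda$ decreases. Smaller bounds, such as Theorem 3 of Sun and Zhang [14] for the scaled LASSO, need a sparse $\beta_0$ and a value of $\lambda$ above the noise level. For standard Gaussian designs, Wainwright [17] showed that sign recovery has the sharp threshold $n=2s\log(p-s)$. Su et al. [13] found the trade-off between true and false positives when $s$, $n$ and $p$ are proportional.

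To resist outliers, Ghosh and Majumdar [6] replaced the squared error by the density power divergence (DPD) loss of Basu et al. [1]. They gave sufficient conditions for oracle properties under non-concave penalties. Ghosh, Jaenada and Pardo [5] then proposed adaptively weighted $\ell_1$ penalties, with the unweighted DPD-LASSO as the initial estimator. They stress that this first stage must be conservative, so that no important covariate is lost. Their estimators minimize over $(\beta,\sigma)$ jointly, but their oracle theory is derived for known $\sigma$.

Städler et al. [12] pointed out, for the likelihood, that such a joint problem is neither convex nor scale equivariant. The theory of penalized nonconvex robust regression in Loh [9] and Beyhum and Portier [3] takes a fixed scale and a sufficiently large $\lambda$. Montanari and Saeed [10] study the local minima of nonconvex losses, including Tukey's with a fixed scale, when $p$ is proportional to $n$. We know of no result describing all local minimizers of the joint DPD objective over all $\lambda$.

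We therefore ask how conservative the DPD-LASSO is able to be. The contributions are as follows.

- We prove that every local minimizer selects $O(n/\log(ep/n))$ variables. This needs no assumption on $y$, $\beta_0$ or $\lambda$, and it persists after adaptive reweighting (Theorem 3.1).
- We find the attainable region for $(\mathrm{TP},\mathrm{FP})$, with exact constants in both directions (Theorems 4.1 and 4.2). It gives the sharp sample size for variable selection consistency (Corollary 4.3).
- We show that a factor $2+\gamma$ in this sample size is lost only because the correct solution is a saddle point. Transforming the loss recovers that factor, and no solution of the estimating equations does better (Theorem 5.1).

Our tools have several precedents. The first theorem uses Gordon's form [8] of Dvoretzky's theorem. The sharp results use an entropy bound for projections of Gaussian data, in the spirit of Bickel et al. [4] and Montanari and Zhou [11]. The new step is that the estimating equations force equality in this bound, which identifies the Hessian at every sufficiently sparse stationary point. One existence step follows the primal-dual witness method of [17].

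The results concern the estimator defined by the objective function. An algorithm that only solves the estimating equations may return a saddle point, and our bounds on model size do not apply to such an output.

Section 2 defines the estimators. Section 3 gives the general bound, Section 4 the exact region and Section 5 the transformed loss. Section 6 concludes. All proofs are in the Appendix.

## 2 The adaptive DPD-LASSO objective function and its local minimizers

Let $u=(y-X\beta)/\sigma$ and $K=(1+\gamma)(2\pi)^{-\gamma/2}$. For $0<\gamma\le1$, the DPD loss for normal errors is
$$L(\beta,\sigma)=\frac{K}{\sigma^{\gamma}}\Big\{(1+\gamma)^{-3/2}-\frac1{\gamma n}\sum_{i=1}^ne^{-\gamma u_i^2/2}\Big\}+\frac1\gamma .$$
At $\gamma=0$ it is the average negative log-likelihood. The adaptively weighted DPD-LASSO (AW-DPD-LASSO) of [5] has the objective function
$$Q_\lambda(\beta,\sigma)=L(\beta,\sigma)+\lambda\sum_{j=1}^pw_j|\beta_j|,\qquad w_j=w(|\widetilde\beta_j|),\quad\lambda>0.\tag{2}$$
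Here $\widetilde\beta$ is an initial estimate, and $w$ takes values in $[0,\infty]$ with $w(0)>0$. An infinite weight forces its coefficient to be zero. The choice $w\equiv1$ gives the DPD-LASSO. The adaptive LASSO and SCAD weights of [5] are also included.

If $X$ has rank $n$ and the weights are finite, then $\inf Q_\lambda=-\infty$: solve $X\beta=y$ and let $\sigma\downarrow0$. The estimator must therefore be understood as a local minimizer of (2) on $\mathbb R^p\times(0,\infty)$.

Define
$$\psi(t)=te^{-\gamma t^2/2},\qquad \chi(t)=(1-t^2)e^{-\gamma t^2/2}-\gamma(1+\gamma)^{-3/2},$$
$$\phi(t)=-\chi'(t)=(1+\gamma)\psi(t)+t\psi'(t)=(2+\gamma-\gamma t^2)\psi(t).$$
Let $\boldsymbol\psi=(\psi(u_i))_{i\le n}$ and $\langle x,x'\rangle_n=x^Tx'/n$, with associated norm $\|\cdot\|_n$. Put $\mu=\lambda\sigma^{1+\gamma}/K$. A *stationary point* is a solution of the estimating equations
$$\langle X_j,\boldsymbol\psi\rangle_n=\mu w_j\,\mathrm{sign}(\beta_j)\ \text{ if }\beta_j\ne0,\qquad |\langle X_j,\boldsymbol\psi\rangle_n|\le\mu w_j\ \text{ otherwise},\tag{3}$$
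$$\sum_{i=1}^n\chi(u_i)=0.\tag{4}$$
Since $\chi(0)>0$, equation (4) implies $\boldsymbol\psi\neq0$.

Under (4), the second derivative of $t\mapsto L(\beta-t\delta,\sigma+th)$ at zero is $K\sigma^{-2-\gamma}H(X\delta,h)$, where
$$H(d,h)=\frac1n\sum_{i=1}^n\big\{\psi'(u_i)d_i^2-2h\,\phi(u_i)d_i+h^2u_i\phi(u_i)\big\}.$$
The penalty is locally linear in the nonzero coefficients. Hence every local minimizer satisfies (3), (4) and
$$H(X\delta,h)\ge0\quad\text{whenever }\mathrm{supp}\,\delta\subseteq\mathrm{supp}\,\beta,\ h\in\mathbb R.\tag{5}$$

**Remark 2.1.** The penalty level in (3) increases with $\sigma$. A closer fit lowers $\sigma$, which weakens the penalty and permits a still closer fit. Condition (5) requires this feedback to be stable. We show that it becomes unstable once enough variables are active.

## 3 Model size: A bound for arbitrary responses

In this section we only make an assumption on the design.

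- **(A1)** The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, $p\ge n$, and the eigenvalues of $\Sigma$ lie in $[c_0,c_0^{-1}]$ for some $c_0>0$.

This covers the Toeplitz covariance used in the simulations of [5].

**Theorem 3.1.** *Under (A1) there is a constant $C$, depending only on $c_0$, with the following property. Fix an integer $\widetilde s\ge0$. With probability at least $1-4e^{-n/2}$, every local minimizer $(\widehat\beta,\widehat\sigma)$ of (2) satisfies*
$$\|\widehat\beta\|_0\le C\Big(\widetilde s+\frac n{\log(ep/n)}\Big).$$
*The bound holds simultaneously for all $y\in\mathbb R^n$, $\lambda>0$, $\gamma\in[0,1]$, all weight functions with $w(0)>0$, and all $\widetilde\beta$ with $\|\widetilde\beta\|_0\le\widetilde s$.*

The case $\widetilde s=0$ is the DPD-LASSO. Applying the theorem again gives the bound $O(n/\log(ep/n))$ for the AW-DPD-LASSO started from it, and likewise after any fixed number of reweighting steps. If $s\log(ep/n)/n\to\infty$, all these estimators miss almost all important variables, however large the coefficients are.

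The response may be chosen after seeing $X$, so any contamination of $y$ is allowed. Theorem 4.2 will show that the order $n/\log(ep/n)$ is attained in ultra-high dimension.

**Remark 3.2.** Stationarity alone gives no such bound. At $\gamma=0$, every LASSO solution with nonzero residual solves (3)–(4) for some $\lambda$. Theorem 3.1 thus also shows that the larger models on the LASSO path are never local maximizers of the jointly penalized normal likelihood.

## 4 Oracle consistency: The exact selection region

We now let $n\to\infty$, allowing $p$, $\beta_0$ and $\sigma_0$ to depend on $n$.

- **(A2)** The LRM (1) holds, and $X$ has independent $\mathcal N(0,1)$ entries and is independent of $\varepsilon$. The parameter $\gamma\in(0,1]$ is fixed, $s\le n$, $p/n\to\infty$ and $\log p=o(n)$.
- **(A3)** $\log n=o(\log p)$, and $\min_{j\in S_0}|\beta_{0j}|\ge c_1\sigma_0$ for some constant $c_1>0$.

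Both growth conditions hold in the ultra-high dimensional regime $\log p\asymp n^l$, $0<l<1$. Put
$$N=\frac n{2\log(p/n)},\qquad v=v_\gamma=\frac{(1+\gamma)^3}{(1+2\gamma)^{3/2}}.$$
In fixed dimension, $v$ is the asymptotic variance of the minimum DPD estimator relative to least squares. Define $c_{11}=(2+\gamma)v$, $c_{12}=(1+\gamma)v$ and
$$c_{22}=\frac{4(1+\gamma+\gamma^2)^2(1+\gamma)^4}{(2+\gamma^2)(1+2\gamma)^{7/2}}-\frac{\{(1+\gamma)(1+2\gamma)\}^{3/2}}{(1+3\gamma)^{5/2}}>0 .$$
For $a,b\ge0$, let
$$\Lambda(a,b)=\text{largest eigenvalue of }\begin{pmatrix}c_{11}a&c_{12}\sqrt{ab}\\ c_{12}\sqrt{ab}&c_{22}b\end{pmatrix}.$$
This function is continuous, homogeneous of degree one, and nondecreasing in each argument. Also $\Lambda(a,0)=c_{11}a$ and $\Lambda(0,b)=c_{22}b$.

**Theorem 4.1.** *Assume (A2) and fix $\epsilon>0$. With probability tending to one, every local minimizer of the DPD-LASSO objective, at every $\lambda>0$, satisfies*
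$$\Lambda(\mathrm{TP},\mathrm{FP})\le(1+\epsilon)N\qquad\text{and}\qquad\Big|\frac{\widehat\sigma^2}{\sigma_0^2+\|\widehat\beta-\beta_0\|_2^2}-1\Big|\le\epsilon .$$

The second statement says that no local minimizer overfits: its fitted variance estimates its out-of-sample prediction error. This holds although the objective tends to $-\infty$ along interpolating fits.

The first statement is sharp at every point of its boundary.

**Theorem 4.2.** *Assume (A2)–(A3), and let $k=k_n\ge0$ be integers with $\limsup\Lambda(s,k)/N<1$. With probability tending to one, there is a data-dependent $\lambda>0$ at which the DPD-LASSO objective has a strict local minimizer with the correct signs on $S_0$ and exactly $k$ false positives.*

Thus the attainable pairs $(a,b)=(\mathrm{TP},\mathrm{FP})/N$ fill the part of $[0,1/c_{11}]\times[0,1/c_{22}]$ on which
$$(1-c_{11}a)(1-c_{22}b)\ge c_{12}^2\,ab .$$
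Its intercept on the first axis gives the threshold for variable selection. We call $\widehat\beta$ *sign correct* if $\mathrm{sign}\,\widehat\beta=\mathrm{sign}\,\beta_0$.

**Corollary 4.3.** *Assume (A2)–(A3) and $n/(2s\log p)\to\theta\in[0,\infty]$. The following hold with probability tending to one.*

*a) If $\theta>(2+\gamma)v$, the DPD-LASSO objective has a sign correct local minimizer for some $\lambda$.*

*b) If $\theta<(2+\gamma)v$, then for each fixed $\epsilon>0$ every local minimizer, at every $\lambda$, misses at least a fraction $1-\theta/\{(2+\gamma)v\}-\epsilon$ of the important variables.*

*c) Both statements hold for the two-stage adaptive estimator with $w(t)=1/t$, $w(0)=\infty$, started from a DPD-LASSO local minimizer, with the regularization parameters of both stages free.*

The corresponding threshold for the LASSO is $\theta=1$ [17]. By Table 1, the values $\gamma\in[0.3,0.5]$ recommended in [5] need about 2.5 to 3 times as many observations as the LASSO. Classical efficiency accounts for an increase of only 9% to 19%.

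**Table 1.** Constants of the selection region.

| $\gamma$ | 0.1 | 0.3 | 0.5 | 0.7 | 1 |
|---|---|---|---|---|---|
| $v$ | 1.01 | 1.09 | 1.19 | 1.32 | 1.54 |
| $c_{11}=(2+\gamma)v$ | 2.13 | 2.50 | 2.98 | 3.57 | 4.62 |
| $c_{12}$ | 1.11 | 1.41 | 1.79 | 2.25 | 3.08 |
| $c_{22}$ | 1.11 | 1.44 | 1.91 | 2.52 | 3.65 |

## 5 The root DPD loss

On the open set where the expression in braces is positive, define
$$R(\beta,\sigma)=\sigma\Big\{\frac{(1+\gamma)^{3/2}}n\sum_{i=1}^ne^{-\gamma u_i^2/2}-\gamma\Big\}^{-1/\gamma},\tag{6}$$
and put $R=\infty$ elsewhere. This is a constant multiple of $(1-\gamma L)^{-1/\gamma}$, so it is an increasing function of the DPD loss. It is the DPD analogue of the square-root LASSO [2, 14] and of the exponential transform of the likelihood in van de Geer et al. [16].

The stationary points of $R+\lambda\|\beta\|_1$ solve (3)–(4) with $w\equiv1$ and
$$\mu=\lambda(1+\gamma)^{-3/2}(\sigma/R)^{1+\gamma}.\tag{7}$$
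The transformation therefore keeps the downweighting of outliers. It changes which solutions are local minimizers.

**Theorem 5.1.** *Assume (A2)–(A3). The following hold with probability tending to one.*

*a) If $\zeta_0>1$ is fixed and $\limsup\zeta_0^2vs/N<1$, then $R+\lambda\|\beta\|_1$ has a sign correct local minimizer at $\lambda=\zeta_0\sqrt{v/N}$.*

*b) If $\liminf vs/N>1$, then no solution of (3)–(4) with $w\equiv1$ and any $\mu>0$ has support $S_0$.*

The value of $\lambda$ in part a) involves no unknown parameter. In the notation of Corollary 4.3 there are three regimes.

- For $\theta<v$, the estimating equations have no sign correct solution.
- For $v<\theta<(2+\gamma)v$, such solutions exist, and one is a local minimizer of the penalized root loss. None is a local minimizer of the DPD-LASSO objective.
- For $\theta>(2+\gamma)v$, both objectives have sign correct local minimizers.

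## 6 Conclusions

Estimating the scale inside the penalized DPD objective limits the size of every model that the estimator can select. The limit has order $n/\log(ep/n)$, and lowering $\lambda$ does not raise it. For independent covariates, its exact form shows that the DPD-LASSO can serve as a conservative first stage only above a sample size at least twice the LASSO threshold. The root loss reduces the cost of robustness to the classical factor $v_\gamma$.

Our sharp constants are asymptotic, and they assume independent Gaussian covariates and uncontaminated normal errors. Theorem 3.1 allows correlation and arbitrary responses, but not contaminated covariates. Exact constants under contamination remain open, as does an algorithm guaranteed to find the local minimizer in Theorem 5.1.

## Appendix A. Proof of the theorems

### A.1 Proof of Theorem 3.1

The first lemma is deterministic. It says that at a local minimizer $\boldsymbol\psi$ stays at a positive angle from the span of the selected columns.

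**Lemma A.1.** *There is an absolute constant $\vartheta<1$ such that, for $\gamma\in[0,1]$, every local minimizer of (2) satisfies*
$$\boldsymbol\psi^TX\delta\le\vartheta\|\boldsymbol\psi\|_2\|X\delta\|_2\quad\text{whenever }\mathrm{supp}\,\delta\subseteq\mathrm{supp}\,\beta .$$

**Proof.** For real $u$, put $x=\gamma u^2$, $c=\frac12e^{1+\gamma/2}$ and $z=ce^{-x/2}$. Then $\psi'(u)=(1-x)e^{-x/2}$ and $\phi(u)=(2+\gamma-x)\psi(u)$. Substituting $d=c\psi(u)+t$ gives
$$\psi'(u)d^2-2\phi(u)d+u\phi(u)=\psi'(u)t^2+2t\psi(u)B-\psi(u)^2P,$$
where
$$B=z(1-x)-(2+\gamma-x),\qquad P=e^{x/2}\big\{(2+\gamma-x)(2z-1)-z^2(1-x)\big\}.$$

We claim that $P>0$ for all $x\ge0$ and $\gamma\in[0,1]$. By the choice of $c$, the factors $2+\gamma-x$ and $2z-1$ have the same sign. This settles $x>1$. For $x\le1$ we have $z\in[\frac12e^{1/2},\frac12e^{3/2}]\subset(2-\sqrt2,2+\sqrt2)$, so $z^2<2(2z-1)$. Since also $2(1-x)\le2+\gamma-x$, the claim follows.

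As $x\to\infty$, $P/(1+B^2)\to\infty$ uniformly in $\gamma$. By compactness, $P\ge\epsilon_0(1+B^2)$ for an absolute $\epsilon_0>0$. Using $\psi'\le1$ and $2t\psi B\le\epsilon_0\psi^2B^2+t^2/\epsilon_0$, we get
$$\psi'(u)d^2-2\phi(u)d+u\phi(u)\le(1+\epsilon_0^{-1})\{d-c\psi(u)\}^2-\epsilon_0\psi(u)^2.\tag{8}$$
Sum over the observations and apply (5) with $h=1$. For every $\delta$ supported in $\mathrm{supp}\,\beta$,
$$\|X\delta-c\boldsymbol\psi\|_2\ge\epsilon_0(1+\epsilon_0)^{-1/2}\|\boldsymbol\psi\|_2 .$$
Since $c\le3$, the distance from $\boldsymbol\psi/\|\boldsymbol\psi\|_2$ to the span of the selected columns is bounded below by a positive absolute constant. ∎

Let $\|x\|_{(k)}$ be the sum of the $k$ largest values of $|x_j|$. Put $W_k=E\|\Sigma^{1/2}g\|_{(k)}$ for $g\sim\mathcal N(0,I_p)$, with $W_0=0$. The standard estimate for Gaussian order statistics, together with Jensen's inequality and (A1), gives
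$$W_k\asymp k\sqrt{\log(ep/k)},\qquad1\le k\le p,\tag{9}$$
with constants depending only on $c_0$.

**Lemma A.2.** *Under (A1), for each $k\le p$, with probability at least $1-2e^{-n/2}$,*
$$\big|\,\|X^Tq\|_{(k)}-W_k\big|\le2\sqrt{nk/c_0}\quad\text{for all unit vectors }q\in\mathbb R^n.$$

**Proof.** Let $G$ be an $n\times p$ standard Gaussian matrix, and let $\|\cdot\|$ be a norm on $\mathbb R^p$ with $\|x\|\le r\|x\|_2$. Gordon's inequality [8] states that
$$E\|g\|-r\sqrt n\le E\min_{\|q\|_2=1}\|G^Tq\|\le E\max_{\|q\|_2=1}\|G^Tq\|\le E\|g\|+r\sqrt n .$$
The minimum and maximum are $r$-Lipschitz in $G$. By Gaussian concentration, each one-sided deviation of size $r\sqrt n$ has probability at most $e^{-n/2}$. Take $\|x\|=\|\Sigma^{1/2}x\|_{(k)}$ and $r=\sqrt{k/c_0}$. ∎

**Proof of the theorem.** Let $\ell=\log(ep/n)$ and $k=\lceil M(\widetilde s+n/\ell)\rceil$, with $M\ge1$ chosen below. We may assume $k\le p$ and $w(0)<\infty$, as the result is otherwise immediate. Work on the events of Lemma A.2 for $k$ and $\widetilde s$, and put $r_k=\sqrt{nk/c_0}$.

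Suppose that a local minimizer has a set $I$ of $k$ nonzero coefficients outside $\mathrm{supp}\,\widetilde\beta$. Put
$$q=\boldsymbol\psi/\|\boldsymbol\psi\|_2,\qquad d=\sum_{j\in I}\mathrm{sign}(\beta_j)X_j,\qquad t=n\mu w(0)/\|\boldsymbol\psi\|_2 .$$
By (3), $q^Td=kt$, and $|X_j^Tq|\le t$ for all $j\notin\mathrm{supp}\,\widetilde\beta$. Therefore $\|X^Tq\|_{(k)}\le kt+\|X^Tq\|_{(\widetilde s)}$, which gives
$$q^Td\ge W_k-W_{\widetilde s}-4r_k .$$
On the other hand, $\|d\|_2\le\max_{\|q'\|_2=1}\|X^Tq'\|_{(k)}\le W_k+2r_k$. Lemma A.1 now yields
$$1-\vartheta\le(W_{\widetilde s}+6r_k)/W_k.\tag{10}$$

We bound the right side. If $\widetilde s\ge1$, then $\log(ep/\widetilde s)\le(k/\widetilde s)\log(ep/k)$. Hence (9) gives $W_{\widetilde s}/W_k\le C'M^{-1/2}$, where $C'$ depends only on $c_0$.

Next let $k_0=Mn/\ell\le k\le p$. Then $\log(ep/k_0)\ge\max(1,\ell-\log M)\ge\ell/(1+\log M)$. Since $x\log(ep/x)$ increases on $(0,p]$, we have $k\log(ep/k)\ge Mn/(1+\log M)$. Thus $r_k/W_k\le C'\{(1+\log M)/M\}^{1/2}$.

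For $M$ large enough in terms of $c_0$, these bounds contradict (10). Hence $\|\widehat\beta\|_0\le\widetilde s+k-1$, and the theorem holds with $C=M+1$. ∎

### A.2 Proof of Theorem 4.1

Assume (A2), so that $N\to\infty$ and $N=o(n)$. Realize the problems for all $n$ on one probability space. The next two lemmas hold almost surely, which lets us argue along subsequences for a fixed realization.

Let $\bar X=[X,\varepsilon/\sigma_0]$, a standard Gaussian matrix, and regard $\mathbb R^p$ as a subspace of $\mathbb R^{p+1}$. For $A\subseteq\{1,\dots,p\}$, let $E_A$ be the span of $(\beta_0,\sigma_0)$ and the coordinate vectors indexed by $A$. If $V$ has $J\le3$ orthonormal columns in $E_A$, let $\nu_V$ be the empirical distribution of the rows of $\bar XV$. Write $\Phi_J=\mathcal N(0,I_J)$, and write KL for the Kullback–Leibler divergence.

Fix any constant $C_1>0$. All sets $A$ below satisfy $|A|\le C_1N$.

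**Lemma A.3.** *There is a constant $C_2$ such that the following hold almost surely.*

*a) For all large $n$, $\|\bar Xx\|_n\le C_2\|x\|_2$ for all $A$ and all $x\in E_A$.*

*b) Along any subsequence and for any choices of $A$ and $V$, if $|A\setminus S_0|/N\to b$ and $\nu_V\to\nu$ weakly, then $\mathrm{KL}(\nu\|\Phi_J)\le b/2$. If equality holds, then $\|x\|_2^2$ is uniformly integrable under the measures $\nu_V$.*

**Proof.** Since $s\le n$ and $N=o(n)$, the number of sets with $|A\setminus S_0|=k$ is at most
$$\binom pk\sum_{j\le C_1N}\binom nj\le\exp\{k\log(p/n)+o(n)\}=\exp\Big\{\frac{nk}{2N}+o(n)\Big\},\tag{11}$$
uniformly in $k\le C_1N$. The operator norm of $\bar X$ on $E_A$ exceeds $\sqrt n+\sqrt{|A|+1}+t$ with probability at most $e^{-t^2/2}$. Take $t$ to be a large multiple of $\sqrt n$. Then (11) and the Borel–Cantelli lemma prove a).

For b), let $g(x)=g_0(x)+\frac14(\|x\|_2-r)_+^2$, where $g_0$ is bounded and Lipschitz and $r\in\mathbb N$. For fixed $A$, $V$ and $\eta>0$, Markov's inequality gives
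$$P\Big(\int g\,d\nu_V>\log\int e^gd\Phi_J+\frac k{2N}+\eta\Big)\le\exp\Big(-\frac{nk}{2N}-n\eta\Big).$$
For each $A$, the matrices $V$ have an $\eta$-net of size $e^{o(n)}$, because $\dim E_A=o(n)$. By a) and the Cauchy–Schwarz inequality, $V\mapsto\int g\,d\nu_V$ is Lipschitz with a constant free of $n$ and $A$. Take a union bound using (11), apply Borel–Cantelli, and let $\eta\downarrow0$ along a sequence. Almost surely,
$$\limsup_n\ \sup_{A,V}\Big\{\int g\,d\nu_V-\frac{|A\setminus S_0|}{2N}\Big\}\le\log\int e^gd\Phi_J .$$
This holds simultaneously for all $r$ and for $g_0$ in a countable dense family of compactly supported Lipschitz functions.

Apply it along the given subsequence and let $r\to\infty$, using dominated convergence on the right. Then take the supremum over $g_0$. The Donsker–Varadhan formula $\mathrm{KL}(\nu\|\Phi_J)=\sup_{g_0}\{\int g_0\,d\nu-\log\int e^{g_0}d\Phi_J\}$ gives
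$$\mathrm{KL}(\nu\|\Phi_J)+\frac14\lim_{r\to\infty}\limsup_n\int(\|x\|_2-r)_+^2\,d\nu_V\le\frac b2 .$$
Both claims follow. ∎

For a stationary point of the DPD-LASSO, let $\mathcal E=\{j:|\langle X_j,\boldsymbol\psi\rangle_n|=\mu\}$. A *configuration* consists of a stationary point, at any $\lambda$, and a set $A$ with $\mathrm{supp}\,\beta\subseteq A\subseteq\mathcal E$ and $|A|\le C_1N$.

Put $T=A\cap S_0$ and $F=A\setminus S_0$. Let $f_1$ and $f_2$ be the restrictions of $\mathrm{sign}(X^T\boldsymbol\psi)$ to $T$ and $F$, padded with zeros and scaled to unit length. An empty set gives the zero vector. Define
$$\tau^2=\sigma_0^2+\|\beta-\beta_0\|_2^2,\qquad\zeta=\frac{\mu\sqrt N}{\|\boldsymbol\psi\|_n},\qquad a=\frac{\zeta^2|T|}N,\qquad b=\frac{|F|}N .$$
For $\delta$ supported in $A$, the definitions give
$$\langle X\delta,\boldsymbol\psi\rangle_n=\|\boldsymbol\psi\|_n\big(\sqrt a\,\delta^Tf_1+\zeta\sqrt b\,\delta^Tf_2\big).\tag{12}$$

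We use the following Gaussian integrals, in which all functions are evaluated at $Z\sim\mathcal N(0,1)$:
$$m_1=E\psi'=EZ\psi=(1+\gamma)^{-3/2},\qquad m_2=E\psi^2=(1+2\gamma)^{-3/2},$$
$$m_3=E\psi'\psi^2=\frac1{(1+3\gamma)^{5/2}},\qquad m_4=E\phi\psi=\frac{2(1+\gamma+\gamma^2)}{(1+2\gamma)^{5/2}},\qquad m_5=EZ\phi=\frac{2+\gamma^2}{(1+\gamma)^{5/2}} .$$
Then $v=m_2/m_1^2$ and $c_{22}=(m_4^2/m_5-m_3)/(m_1m_2)$. Taking expectations in (8) with $d=c\psi(Z)$ gives $c^2m_3-2cm_4+m_5<0$, which confirms that $c_{22}>0$.

**Lemma A.4.** *Almost surely, the following hold uniformly over all configurations.*

*a) $\zeta\ge1-o(1)$, $a=O(1)$, $\sigma/\tau\to1$, $\|\boldsymbol\psi\|_n^2\to m_2$ and $H(0,1)\to m_5$.*

*b) $\|(\beta_0-\beta)_A/\tau-\sqrt{va}\,f_1\|_2\to0$.*

*c) If $A\ne\emptyset$, the minimum of $H(X\delta,h)$ over $h\in\mathbb R$ and unit vectors $\delta$ supported in $A$ equals $m_1\{1-\Lambda(a,b)\}+o(1)$.*

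**Proof.** *Step 1: preliminary bounds.* For fixed $\eta\in(0,1)$, the number of coordinates of $g\sim\mathcal N(0,I_p)$ exceeding $(1-\eta)\sqrt{2\log(p/n)}$ is binomial, with mean of larger order than $n$. Hence $W_n\ge(1-o(1))n\sqrt{2\log(p/n)}$. Lemma A.2 with $k=n$ and Borel–Cantelli give
$$\min_{\|q\|_2=1}\|X^Tq\|_\infty\ge W_n/n-2\ge(1-o(1))\sqrt{2\log(p/n)},$$
a form of Gluskin's bound [7]. By (3), $\zeta\ge1-o(1)$. Taking $\delta=f_1$ and $\delta=f_2$ in (12), Lemma A.3a shows that $a$ and $\zeta^2b$ are bounded.

*Step 2: passing to a limit.* Take any sequence of configurations and of unit vectors $\delta$ supported in $A$, omitting $\delta$ if $A$ is empty. It suffices to verify the claims along a further subsequence.

Let $f_0=(\beta_0-\beta,\sigma_0)/\tau\in E_A$ and $\rho=\tau/\sigma$, so that $u=\rho\bar Xf_0$. Let $V$ be an orthonormal basis of the span of $f_0,f_2,\delta$, with first column $f_0$. By Lemma A.3a the measures $\nu_V$ have bounded second moments. We may therefore assume that:

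- $J$ is constant, and $\nu_V$ converges weakly to the law $\nu$ of a square integrable vector $G=(G_0,G_\perp)$;
- $a$, $b$, $t_1=\delta^Tf_1$, $t_2=\delta^Tf_2$ and $\rho$ converge, the last in $[0,\infty]$, with limits denoted by the same letters;
- $\zeta^2b\to b'$, $V^Tf_2\to\omega=(\omega_0,\omega_\perp)$, and $V^T\delta$ converges to a vector with first coordinate $\xi$.

By Step 1, $b'\ge b$. By Lemma A.3b, $\nu$ has a density. The function $\chi$ is bounded and continuous, with $\chi(0)>0>\chi(\pm\infty)$. Thus (4) excludes both $\rho=0$ and $\rho=\infty$.

*Step 3: equality in the entropy bound.* Put $\Psi=\psi(\rho G_0)$, $\|\Psi\|=(E\Psi^2)^{1/2}>0$ and $U=E[G_\perp\mid G_0]$. The chain rule for relative entropy gives
$$\frac b2\ge\mathrm{KL}(\nu\|\Phi_J)=\mathrm{KL}(\mathrm{Law}(G_0)\|\Phi_1)+\frac12E\|U\|_2^2+E\,\mathrm{KL}\big(\mathrm{Law}(G_\perp-U\mid G_0)\,\|\,\Phi_{J-1}\big).\tag{13}$$
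In particular, $E\|U\|_2^2\le b$.

Since $\psi$ is bounded and the second moments are bounded, we may pass to the limit in (12) with $\delta=f_2$:
$$\sqrt{b'}\,\|\Psi\|=\omega_0E[G_0\Psi]+E[\Psi\,\omega_\perp^TU]\le\omega_0E[G_0\Psi]+\sqrt b\,\|\Psi\| .$$
Here $E[G_0\Psi]>0$. Also $\omega_0\le0$, because $\beta_0$ vanishes on $F$ and $f_2$ has the sign of $\beta$ on $F\cap\mathrm{supp}\,\beta$. As $b'\ge b$, all these bounds are tight. Hence
$$b'=b,\qquad\omega_0=0,\qquad U=\sqrt b\,\frac\Psi{\|\Psi\|}\,\omega_\perp,\qquad E\|U\|_2^2=b .$$
So equality holds in (13), and the first and last terms on its right side vanish. Thus $G_0$ and $G_\perp-U$ are independent and standard normal. Lemma A.3b also gives uniform integrability of the squares.

*Step 4: the scale and the coefficients.* The limit of (4) now reads
$$\{1-(1-\gamma)\rho^2\}(1+\gamma\rho^2)^{-3/2}=\gamma(1+\gamma)^{-3/2}.$$
The left side is strictly decreasing in $\rho$ while it is positive, so $\rho=1$. This completes a).

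The empirical law of the pairs $(u_i,(X\delta)_i)$ converges, together with its second moments, to the law of
$$\big(Z,\ \xi Z+\eta\psi(Z)+\sqrt{1-\xi^2}\,Z'\big),\qquad\eta=t_2\sqrt{b/m_2},$$
where $Z$ and $Z'$ are independent standard normal variables. The limit of (12) is $m_1\xi+m_2\eta=\sqrt{m_2}(\sqrt a\,t_1+\sqrt b\,t_2)$. Hence $\xi=\sqrt{va}\,t_1$. Since $\xi=\lim\delta^T(\beta_0-\beta)/\tau$ and $\delta$ was arbitrary, b) follows.

*Step 5: the Hessian.* Insert the limiting law in $H$ and write $h=\xi+h'$. Using $Z\psi'-\phi=-(1+\gamma)\psi$, the quadratic polynomial $H(X\delta,h)$ converges coefficientwise to
$$m_1(1-\xi^2)-(1+\gamma)(m_1\xi^2+2m_2\xi\eta)+m_3\eta^2-2m_4\eta h'+m_5h'^2 .$$
Minimizing over $h'$ and substituting for $\xi$ and $\eta$ gives
$$m_1\big\{1-c_{11}a\,t_1^2-2c_{12}\sqrt{ab}\,t_1t_2-c_{22}b\,t_2^2\big\}.$$
This approximation is uniform in $\delta$. The vectors $f_1,f_2$ are orthonormal, except that $f_1=0$ entails $a=0$ and $f_2=0$ entails $b=0$. Minimizing over $\delta$ proves c). ∎

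**Proof of the theorem.** By Theorem 3.1 we can choose $C_1$ so that, almost surely for large $n$, every local minimizer forms a configuration with $A=\mathrm{supp}\,\widehat\beta$. Lemma A.4a gives the statement about $\widehat\sigma$. By (5) and Lemma A.4c, $\Lambda(a,b)\le1+o(1)$; this is trivial if $A$ is empty. Finally, $a\ge(1-o(1))\mathrm{TP}/N$ and $b=\mathrm{FP}/N$. Monotonicity and homogeneity of $\Lambda$ complete the proof. ∎

### A.3 Proof of Theorem 4.2

Assume (A2)–(A3). Rescaling $y$, $\beta$ and $\sigma$ only changes the value of $\lambda$ in the DPD-LASSO, and leaves $\lambda$ unchanged for the root loss. So take $\sigma_0=1$. By passing to subsequences, assume $s/N\to a_0$.

We first construct one stationary point, using the root loss (6).

**Lemma A.5.** *Let $\zeta_0>1$ and $\alpha=va_0\zeta_0^2<1$, and put $\lambda=\zeta_0\sqrt{v/N}$. With probability tending to one, $R+\lambda\|\beta\|_1$ has a sign correct local minimizer. It is a stationary point of the DPD-LASSO at some $\lambda_0>0$, and its value of $\zeta$ tends to $\zeta_0$.*

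**Proof.** Let $f=\mathrm{sign}(\beta_0)/\sqrt s$, with $f=0$ if $s=0$, and let $M=2(1-\alpha)^{-1/2}$. Minimize
$$R(\beta_0-\Delta,\sigma)-\lambda\sqrt s\,f^T\Delta\quad\text{over}\quad\mathrm{supp}\,\Delta\subseteq S_0,\ \ \|\Delta\|_2\le M,\ \ M^{-1}\le\sigma\le M .$$
Choose the minimizer as a measurable function of $(X_{S_0},\varepsilon)$. Note that $\lambda\sqrt s\to\sqrt\alpha$.

Lemma A.3 with $A=S_0$ and $b=0$ shows that the empirical law of $(y-X\beta)/\tau$ tends to $\Phi_1$ uniformly in $\Delta$. The average in (6) is therefore uniformly close to $(1+\gamma\tau^2/\sigma^2)^{-1/2}$. Let $\bar R(\tau,\sigma)$ denote (6) after this substitution.

The DPD between $\mathcal N(0,\tau^2)$ and $\mathcal N(0,\sigma^2)$ is nonnegative and vanishes only at $\sigma=\tau$ [1]. Hence $\bar R(\tau,\sigma)\ge\bar R(\tau,\tau)=\tau$, with equality only there. The limiting objective thus satisfies
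$$\bar R(\tau,\sigma)-\sqrt\alpha\,f^T\Delta\ \ge\ \sqrt{1+\|\Delta\|_2^2}-\sqrt\alpha\,\|\Delta\|_2\ \ge\ \sqrt{1-\alpha}.$$
Equality holds only at $\Delta^*=\sqrt{\alpha/(1-\alpha)}\,f$ and $\sigma^*=(1-\alpha)^{-1/2}$. The limiting objective depends on the three scalars $\|\Delta\|_2$, $f^T\Delta$ and $\sigma$, which range over a compact set. So the minimizer satisfies
$$\|\Delta-\Delta^*\|_2\to0,\qquad\sigma\to\sigma^*,\qquad R/\sigma\to1,\qquad\|\boldsymbol\psi\|_n^2\to m_2 .$$
In particular, it is interior.

Either $\alpha=0$ or $s\to\infty$, so $\|\Delta\|_\infty\to0$. By (A3), $\beta=\beta_0-\Delta$ is sign correct. It is then a local minimizer of $R+\lambda\|\beta\|_1$ among vectors supported on $S_0$. This gives (4), and (3) for $j\in S_0$, with $\mu$ as in (7). It follows that $\zeta\to\zeta_0$.

Given $(X_{S_0},\varepsilon)$, the variables $X_j^T\boldsymbol\psi/\|\boldsymbol\psi\|_2$, $j\notin S_0$, are standard normal. By (A3), $\log p\sim\log(p/n)$. So, with probability tending to one,
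$$\max_{j\notin S_0}|\langle X_j,\boldsymbol\psi\rangle_n|\le\|\boldsymbol\psi\|_n\sqrt{2\log p/n}=(1+o(1))\mu/\zeta_0<\mu .$$
By continuity of the gradient, setting the coordinates outside $S_0$ to zero cannot increase the objective near this point. It is therefore a local minimizer in the full space. It solves (3)–(4) with $\lambda_0=K\mu\sigma^{-1-\gamma}$. ∎

The next lemma shows that false positives enter one at a time.

**Lemma A.6.** *Almost surely, the following holds at every stationary point of the DPD-LASSO. If $A=\mathrm{supp}\,\beta$ contains $S_0$ and the Hessian of $L$ in $(\beta_A,\sigma)$ is nonsingular, then $|\mathcal E\setminus A|\le1$.*

**Proof.** Fix $A\supseteq S_0$, the signs on $A$, and two distinct indices $j,j'\notin A$. Condition on $(X_A,y)$, which is independent of $(X_j,X_{j'})$.

Consider the solutions $(\beta_A,\sigma,\lambda)$ of (4) and of the equalities (3) on $A$, with $\lambda>0$ and nonsingular Hessian. By the implicit function theorem they form a smooth manifold of dimension one, if there are any. On it, $q=\boldsymbol\psi/(n\mu)$ is smooth and nonzero.

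Adjoin to a point of this manifold two vectors $x,x'\in\mathbb R^n$ with $|x^Tq|=|x'^Tq|=1$. The resulting triples form a manifold of dimension $2n-1$. Its projection on $(x,x')\in\mathbb R^{2n}$ has Lebesgue measure zero, so almost surely it does not contain $(X_j,X_{j'})$. A finite union over the choices completes the proof. ∎

**Proof of the theorem.** Assume also $k/N\to b_0$, so that $\Lambda(a_0,b_0)<1$. Choose $1<\zeta_0<\zeta_1$ with $\Lambda(a_0\zeta_1^2,b_0)<1$. In particular,
$$(2+\gamma)va_0\zeta_1^2<1.\tag{14}$$
Choose $C_1$ with $s+k+1\le C_1N$, and take $\lambda_0$ from Lemma A.5.

Let $\mathcal G$ be the set of triples $(\beta,\sigma,\lambda)$ such that $(\beta,\sigma)$ is stationary at $\lambda$ and
$$0<\lambda\le\lambda_0,\qquad S_0\subseteq\mathcal E,\qquad\mathrm{FP}\le k,\qquad\zeta\le\zeta_1 .$$
This set is closed in $\mathbb R^p\times(0,\infty)^2$. With probability tending to one, it contains the point of Lemma A.5. We show that a point of $\mathcal G$ with the smallest $\lambda$ has the required properties.

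Apply Lemma A.4 with $A=S_0\cup\mathrm{supp}\,\beta$. Then $a=a_0\zeta^2+o(1)$, and part b) gives $\tau^{-2}=1-va_0\zeta^2+o(1)$. By (14), $\tau$ is bounded. The nonzero entries of $\sqrt a\,f_1$ have size $\zeta/\sqrt N\to0$. Hence, uniformly on $\mathcal G$, $\|\beta-\beta_0\|_\infty\to0$ and
$$\lambda=K\mu\sigma^{-1-\gamma}=K\sqrt{m_2/N}\,\{\kappa(\zeta)+o(1)\},\qquad\kappa(\zeta)=\zeta(1-va_0\zeta^2)^{(1+\gamma)/2}.$$
By (14), $\kappa$ is strictly increasing on $[0,\zeta_1]$. For large $n$ this has three consequences.

- All points of $\mathcal G$ have the correct signs on $S_0$.
- They all satisfy $\zeta<\zeta_1$, because $\lambda\le\lambda_0$ and $\kappa(\zeta_0)<\kappa(\zeta_1)$.
- The set $\mathcal G$ is compact. Indeed, it is bounded, and $\sigma$ and $\lambda$ stay away from zero because $\sigma/\tau\to1$ and $\zeta\ge1-o(1)$.

Let $(\beta^*,\sigma^*,\lambda^*)$ minimize $\lambda$ over $\mathcal G$, and let $\mathcal E^*$ be its set $\mathcal E$. Since $\Lambda(a_0\zeta_1^2,b_0)<1$, parts a) and c) of Lemma A.4 show that the Hessian of $L$ in $\sigma$ and the nonzero coefficients is positive definite. By Lemma A.6, $\mathcal E^*$ has at most one index outside $\mathrm{supp}\,\beta^*$.

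Lemma A.4 therefore also applies with $A=\mathcal E^*$, so the Hessian in $(\beta_{\mathcal E^*},\sigma)$ is positive definite. Thus $Q_{\lambda^*}$ is locally strictly convex in these variables. The inequalities (3) are strict outside $\mathcal E^*$. It follows that $(\beta^*,\sigma^*)$ is a strict local minimizer.

Suppose that $\beta^*$ has fewer than $k$ false positives. Minimize $Q_\lambda$ over a small closed ball around $(\beta^*,\sigma^*)$ and let $\lambda\uparrow\lambda^*$. The minimizers converge to $(\beta^*,\sigma^*)$. For some $\lambda<\lambda^*$, the minimizer is therefore stationary, has $\zeta<\zeta_1$, and has support between $S_0$ and $\mathcal E^*$. It has at most one more false positive than $\beta^*$, so it belongs to $\mathcal G$. This contradicts the choice of $\lambda^*$. Hence $\beta^*$ has exactly $k$ false positives. ∎

### A.4 Proof of Corollary 4.3

Under (A3), $N/s\to\theta$. Part a) is Theorem 4.2 with $k=0$. Part b) follows from Theorem 4.1 and $\Lambda(\mathrm{TP},\mathrm{FP})\ge c_{11}\mathrm{TP}$.

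In part c), the second-stage support is contained in the initial support, which gives the negative statement. For the positive statement, take $\sigma_0=1$ and start from the estimate in a). The weights are then finite exactly on $S_0$.

Choose the second-stage $\lambda$ so small that the penalty is $o(1)$ on the compact set in the proof of Lemma A.5, with $\alpha=0$. On that set, $L$ converges uniformly to a continuous function of $(\tau,\sigma)$ whose unique minimizer is $\tau=\sigma=1$. The minimizer of $Q_\lambda$ over the set is therefore interior and has $\|\beta-\beta_0\|_2\to0$. By (A3), it is a sign correct local minimizer. ∎

### A.5 Proof of Theorem 5.1

Part a) follows from Lemma A.5 along subsequences on which $s/N$ converges.

For part b), consider a solution with support $S_0$. Since $s\le n$, the operator norm of $X_{S_0}$ is at most $3\sqrt n$ with probability at least $1-e^{-n/2}$. Neither identity (12) nor the bound $\zeta\ge1-o(1)$ uses a restriction on $|A|$. Taking $A=S_0$ and $\delta=f_1$ in (12) gives $\zeta^2s/N\le9$, so $s\le10N$ for large $n$.

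Lemma A.4b now applies with $C_1=10$. Since $\|\beta_0-\beta\|_2\le\tau$, it gives $va\le1+o(1)$. Hence $vs/N\le1+o(1)$, which contradicts $\liminf vs/N>1$. ∎
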